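\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_2^n}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Ha}{\mathcal{H}^{n-1}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\title{Affine isoperimetric inequalities\\ for random points on convex surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
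Let $X$ and $Y$ be independent random points distributed according to the cone measures on the boundaries of two star bodies in $\R^n$, one of which has its barycentre at the origin. We show that $\ip XY$ dominates, in the convex order, the scalar product obtained from two centred Euclidean balls of the same volumes. This contains the Blaschke--Santal\'o inequality and gives a sharp lower bound for an average of the Orlicz norms of linear functionals under the cone measure. We prove a corresponding form of Busemann's random simplex inequality in the increasing convex order. Both results rest on a symmetrization adapted to the cone measure. For a centred convex body in dimension $n\geq3$ we further show that the convex hull of $N$ such points misses, in expectation, at most a fraction $(1+O(\frac{\log n}{n}))\frac n2N^{-2/(n-1)}$ of the volume, uniformly in the body and in $N$. After increasing $N$ by a fixed power of $n$, the expected covered fraction is at least that of the best polytope with $N$ vertices in the ball.
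\end{abstract}

\section{Introduction and main results}

\subsection{Motivation, background and overview}

Several classical affine isoperimetric inequalities say that random points in a convex body are least spread out when the body is an ellipsoid. Busemann \cite{Bu} proved this for the expected volume of a random simplex with one vertex at the origin, and Groemer \cite{Gr} for that of a random polytope. Lutwak and Zhang \cite{LZ} proved it for the absolute moments of the scalar product of two random points, and recovered the Blaschke--Santal\'o inequality as the order of the moment tends to infinity. There are now $L_p$ and Orlicz versions of these results \cite{HS,LYZ1,LYZ2}, as well as stochastic ones \cite{CFPP,PP}. In all of them the points have a density in $\R^n$.

For points on the boundary of a body, a natural linearly invariant distribution is the cone measure. Prochno, Th\"ale and Turchi \cite{PTT} studied the random polytopes that it generates on an arbitrary convex surface, in order to bound their isotropic constants. Those bounds now follow from the solution of the slicing problem by Klartag and Lehec \cite{KL}. The two quantities that drive the argument in \cite{PTT} are, however, of interest in their own right: the distribution of linear functionals under the cone measure, and the volume of the random polytope. Both are estimated there by comparison with uniformly distributed points. The comparison is exact for a single moment, but not for an Orlicz norm. For the missed volume it gives the rate $N^{-2/(n+1)}$, whereas $N^{-2/(n-1)}$ is the correct rate on smooth surfaces.

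In this paper we ask which surface is extremal for these quantities. We shall prove
\begin{itemize}
\item[(i)] that, for given volumes and with one body centred, the scalar product of two independent points from cone measures is smallest in the convex order for balls;
\item[(ii)] that, for given volume, the absolute determinant of $n$ independent points from a cone measure is smallest in the increasing convex order for the ball;
\item[(iii)] that, for $n\geq3$, the convex hull of $n^CN$ points from the cone measure of a centred convex body covers in expectation at least as large a fraction of it as the best polytope with $N$ vertices covers of the ball. Here $C$ is an absolute constant.
\end{itemize}
The inequalities (i) and (ii) are exact. Statement (iii) is optimal up to the factor $n^C$.

The precise statements are given in the next two subsections, and Section~\ref{sec:prelim} collects the tools. The symmetrization is constructed in Section~\ref{sec:sym} and is applied to (i) and (ii) in Sections~\ref{sec:santalo} and~\ref{sec:busemann}. Section~\ref{sec:poly} contains the proof of (iii).

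\subsection{Main results I -- scalar products and determinants}

Let $n\geq2$. A star body is a set $K=\{r\omega:\omega\in\Sp,\ 0\leq r\leq\rho_K(\omega)\}$ whose radial function $\rho_K$ is positive and continuous. Every convex body with the origin in its interior is a star body. We call $K$ centred if its barycentre is the origin. The cone measure $\mu_K$ is the probability measure on $\partial K$ given by
\[
\int_{\partial K}f\de\mu_K=\frac1{n|K|}\int_{\Sp}f(\rho_K(\omega)\omega)\,\rho_K(\omega)^n\de\omega .
\]
We write $r_K=(|K|/|\B|)^{1/n}$ for the volume radius, and $\zeta$ for the first coordinate of a uniform random point on $\Sp$.

\begin{theorem}\label{thm:santalo}
Let $K,L\subset\R^n$ be star bodies, with $L$ centred, and let $X$ and $Y$ be independent with distributions $\mu_K$ and $\mu_L$. Then, for every convex function $\phi:\R\to\R$,
\[
\E\,\phi(\ip XY)\geq\E\,\phi(r_Kr_L\,\zeta).
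\]
If $\phi$ is strictly convex, equality holds if and only if $K$ is a centred ellipsoid and $L$ is a dilate of its polar body $K^\circ$.
\end{theorem}

\begin{remark}
If $L$ is a centred convex body and $K=L^\circ$, then $\ip XY\leq1$. The choice $\phi(t)=(t-1)_+$ gives $r_Kr_L\leq1$, which is the Blaschke--Santal\'o inequality. For the same reason the centring assumption cannot be dropped. The choice $\phi(t)=|t|^p$, $p\geq1$, gives the inequality of Lutwak and Zhang \cite{LZ} for such pairs of bodies.
\end{remark}

\begin{remark}
For power functions, the statement is equivalent by homogeneity to the one for uniform points in $K$ and $L$. For general $\phi$ it implies the uniform one, because the convex order is preserved under multiplication by an independent factor. Such a factor cannot in general be cancelled. In the same way one obtains the inequality for all densities of the form $g(\|x\|_K)$ and $h(\|y\|_L)$, with no monotonicity assumption on $g$ and $h$. A different comparison, between interior and boundary points of one fixed body, is studied in \cite{To}.
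\end{remark}

\begin{remark}
In general $|\ip XY|$ does not dominate $r_Kr_L|\zeta|$ stochastically. Let $n=2$, let $L$ be the unit disc, and suppose that $r_K=1$ and $\rho_K>c>0$. Then $\P(|\ip XY|>c)$ is the average over the circle of $\frac2\pi v\arccos(c/\sqrt v)$ at $v=\rho_K^2$. This function is strictly concave near $v=1$ if $c$ is close to $1$.
\end{remark}

Upper bounds for the $\psi_1$- and $\psi_2$-norms of linear functionals under $\mu_K$ are the main tools of \cite{PTT}. Theorem~\ref{thm:santalo} gives a sharp bound in the opposite direction, for every Orlicz norm. Here $\sigma$ is the uniform probability measure on $\Sp$.

\begin{corollary}\label{cor:orlicz}
For every star body $K\subset\R^n$ and every Orlicz function $\psi$,
\[
\Bigl(\int_{\Sp}\|\ip\cdot\theta\|_{L^\psi(\mu_K)}^{-n}\de\sigma(\theta)\Bigr)^{-1/n}\geq r_K\|\zeta\|_\psi ,
\]
with equality for centred ellipsoids.
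\end{corollary}

Our second result concerns the symmetric random polytope $K_N=\conv\{\pm X_1,\ldots,\pm X_N\}$ of \cite{PTT} with $N=n$, whose volume is $\frac{2^n}{n!}|\det(X_1,\ldots,X_n)|$.

\begin{theorem}\label{thm:busemann}
Let $K\subset\R^n$ be a star body. Let $X_1,\ldots,X_n$ be independent with distribution $\mu_K$, and let $\Theta_1,\ldots,\Theta_n$ be independent and uniform on $\Sp$. Then, for every non-decreasing convex function $\phi:[0,\infty)\to\R$,
\[
\E\,\phi\bigl(|\det(X_1,\ldots,X_n)|\bigr)\geq\E\,\phi\bigl(r_K^n\,|\det(\Theta_1,\ldots,\Theta_n)|\bigr).
\]
If $\phi$ is in addition strictly convex, equality holds if and only if $K$ is a centred ellipsoid.
\end{theorem}

The case $\phi(t)=t$ is Busemann's inequality. The standard proofs for uniform points use the fact that Steiner symmetrization moves mass along chords without changing it. The cone measure lacks this property, since the two endpoints of a chord carry different weights and these change under the symmetrization. We use another symmetrization, under which the weights are replaced by their power mean of order $n+1$. H\"older's inequality then absorbs the change.

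\subsection{Main results II -- polytopes with many vertices}

We now consider $P_N=\conv\{X_1,\ldots,X_N\}$ for independent points with distribution $\mu_K$. Since $P_N\subset K_N$, the lower bound below also applies to the symmetric hull.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C\in(0,\infty)$ such that the following holds for all $n\geq3$.
\begin{itemize}
\item[(a)] For every centred convex body $K\subset\R^n$ and every $N>n^C$,
\[
\frac{\E|P_N|}{|K|}\geq\Bigl(1-\Bigl(\frac{n^C}{N}\Bigr)^{2/(n-1)}\Bigr)^{n/2}.
\]
\item[(b)] Every polytope $P\subset\B$ with at most $N$ vertices satisfies
\[
\frac{|P|}{|\B|}\leq\Bigl(1-\Bigl(\frac1{eN}\Bigr)^{2/(n-1)}\Bigr)^{n/2}.
\]
\end{itemize}
\end{theorem}

The proof gives $C=21$, which we have not optimized. By Bernoulli's inequality, part (a) implies that for $n\geq3$, every centred convex body and every $N$,
\begin{equation}\label{eq:deficit}
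\frac{\E|K\setminus P_N|}{|K|}\leq n^{\frac{2C}{n-1}}\,\frac n2\,N^{-\frac2{n-1}}=\Bigl(1+O\Bigl(\frac{\log n}n\Bigr)\Bigr)\frac n2\,N^{-\frac2{n-1}}.
\end{equation}
Part (b) is elementary and is included for comparison; see \cite{GRS} for earlier bounds of this kind. It shows that neither the exponent nor the constant $1/2$ in \eqref{eq:deficit} can be improved, however the points are chosen.

\begin{remark}
Macbeath \cite{Ma} proved that every convex body contains a polytope with $N$ vertices which does at least as well as the best one in the ball. Theorem~\ref{thm:poly} says that independent sampling from the cone measure achieves this with $en^CN$ points. The rate $N^{-2/(n-1)}$ was known, as $N\to\infty$, for a fixed smooth body \cite{Mu,Re,SW}, and simple polytopes are treated in \cite{RSW}. The closest uniform result is that of Nasz\'odi, Nazarov and Ryabogin \cite{NNR}. They combine the cone measures of $K$ and $K^\circ$ with the Blaschke--Santal\'o inequality to find a polytope $(1-\epsilon)K\subset P\subset K$ with $e^{O(n)}\epsilon^{-(n-1)/2}$ vertices. Their notion of approximation is stronger than ours, while their loss in the number of vertices is exponential in $n$.
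\end{remark}

\begin{remark}
Some condition on the origin is needed in (a). If it approaches a vertex of a simplex, then $\mu_K$ concentrates on the opposite facet and $\E|P_N|\to0$.
\end{remark}

\begin{remark}
We do not prove the exact analogue of Groemer's theorem, namely that ellipsoids minimize $\E|P_N|/|K|$ among centred convex bodies for each $N$. For smooth $K$ this statement is consistent with the limit $N\to\infty$. Indeed, the limit found in \cite{SW} is here a multiple of the $L_p$ affine surface area with $p=n/(n-2)$, which ellipsoids maximize \cite{Lu}.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for volume, $\|\cdot\|_2$ for the Euclidean norm, $\B$ for its unit ball and $t_+=\max\{t,0\}$. The gauge of a star body $K$ is $\|\cdot\|_K$, and the support function of a convex body is $h_K$. Integrals $\de\omega$ and $\de\xi$ over $\Sp$ refer to the Hausdorff measure $\Ha$, whose total mass is $n|\B|$. For $a,b\geq0$ and $p\geq1$ we put
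\[
M_p(a,b)=\Bigl(\frac{a^p+b^p}2\Bigr)^{1/p},
\]
which is non-decreasing in $p$. If $Y$ is uniform in $K$, then $Y/\|Y\|_K$ has distribution $\mu_K$ and is independent of $\|Y\|_K$. In particular, an invertible linear map $T$ sends $\mu_K$ to $\mu_{TK}$.

\subsection{Orlicz norms, the convex order and depth}

An Orlicz function is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ which does not vanish identically. We put $\|Z\|_\psi=\inf\{\lambda>0:\E\,\psi(|Z|/\lambda)\leq1\}$. The next lemma is standard.

\begin{lemma}\label{lem:order}
Let $Z,Z'$ be bounded random variables and $d(c)=\E(Z-c)_+-\E(Z'-c)_+$. Then $\E\,\phi(Z)\geq\E\,\phi(Z')$ in each of the following cases:
\begin{itemize}
\item[(a)] $\E Z=\E Z'$, $d\geq0$ on $\R$, and $\phi$ is convex;
\item[(b)] $Z,Z'\geq0$, $d\geq0$ on $[0,\infty)$, and $\phi$ is convex and non-decreasing on $[0,\infty)$.
\end{itemize}
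If equality holds and $\phi$ is strictly convex, then $Z$ and $Z'$ have the same distribution.
\end{lemma}

\begin{proof}
The difference equals $\int d(c)\,\phi''(\mathrm{d}c)$, with the additional term $\phi'(0+)d(0)$ in case (b). The function $d$ is continuous, and the measure $\phi''$ has full support if $\phi$ is strictly convex. Equality then forces $d=0$.
\end{proof}

The depth of $x\in\R^n$ with respect to a probability measure is the infimum of the measures of the closed half-spaces containing $x$.

\begin{lemma}\label{lem:depth}
If $x$ has depth $\alpha$, then the convex hull of $k$ independent samples misses $x$ with probability at most $2\exp(-k\alpha/(6n))$.
\end{lemma}

\begin{proof}
Let $\alpha>0$. Hayakawa, Lyons and Oberhauser \cite{HLO} proved that, for some integer $k_0\leq(3n+1)/\alpha$, the hull of $k_0$ samples contains $x$ with probability at least $1/2$. Splitting the sample into blocks gives the bound $2^{-\lfloor k/k_0\rfloor}\leq2\cdot2^{-k\alpha/(4n)}$.
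\end{proof}

By Gr\"unbaum's inequality, the barycentre of a log-concave probability measure has depth at least $1/e$, see \cite[Chapter 2]{BGVV}. The cone measure and the uniform distribution agree on half-spaces whose boundary contains the origin. Hence, for a centred convex body $K$ and independent $X_i$ with distribution $\mu_K$,
\begin{equation}\label{eq:origin}
\P(0\notin\conv\{X_1,\ldots,X_k\})\leq2e^{-k/(6en)}\leq33n/k.
\end{equation}

\subsection{Geometry of convex bodies}

For a star body $K$ let $\Sigma_K=\int x\otimes x\de\mu_K(x)$.

\begin{lemma}\label{lem:inertia}
We have $n(\det\Sigma_K)^{1/n}\geq r_K^2$, with equality if and only if $K$ is a centred ellipsoid.
\end{lemma}

\begin{proof}
After a volume-preserving linear map, $\Sigma_K$ is a multiple of the identity. The left-hand side then equals $\int\rho_K^{n+2}\de\sigma/\int\rho_K^n\de\sigma$, and the claim is Jensen's inequality.
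\end{proof}

Let $A$ be a convex body. By Alexandrov's theorem, the outer unit normal $\nu$ and the generalized Gauss curvature $\kappa$ exist $\Ha$-almost everywhere on $\partial A$. The surface area measure $S_A$ is the image of $\Ha$ under $\nu$, and it depends weakly continuously on $A$. We use the following classical facts, see \cite[Chapters 8 and 10]{Sch} and \cite{Hug}, and \cite{CY} for the regularity in (d).

\begin{lemma}\label{lem:facts}
Let $A\subset\R^n$ be a strictly convex body and $e\in\Sp$. Write $A=\{z+ye:z\in D,\ -g(z)\leq y\leq f(z)\}$, with $D\subset e^\perp$ and $f,g$ concave. Put $s_f=\det(-\nabla^2f)^{1/(n+1)}$, which is defined almost everywhere on $D$.
\begin{itemize}
\item[(a)] Up to a null set, $\partial A$ consists of the two graphs over the interior of $D$. On the upper one, $\nu\de\Ha=(e-\nabla f)\de z$ and $\kappa^{1/(n+1)}\de\Ha=s_f\de z$. On the lower one these expressions equal $(-e-\nabla g)\de z$ and $s_g\de z$.
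\item[(b)] For continuous $\chi\geq0$ we have $\int_{\partial A}\chi(\nu)\kappa\de\Ha\leq\int_{\Sp}\chi(\xi)\de\xi$.
\item[(c)] If $|A|=|\B|$, then $\int_{\partial A}\kappa^{1/(n+1)}\de\Ha\leq n|\B|$.
\item[(d)] If $F>0$ is smooth on $\Sp$ and $\int\xi F(\xi)\de\xi=0$, there is a smooth strictly convex body with surface area measure $F\de\xi$ and curvature $\kappa=1/F(\nu)$.
\item[(e)] The Steiner symmetral $\mathrm{St}_eA$, obtained by replacing both $f$ and $g$ by $(f+g)/2$, is strictly convex. If $|A|=|\B|$, there are bodies $A_j\to\B$, each obtained from $A$ by finitely many Steiner symmetrizations.
\end{itemize}
\end{lemma}

\section{A symmetrization for the cone measure}\label{sec:sym}

Let $\mathcal R$ be the set of non-negative functions in $L^{n+1}(\Sp)$, regarded as radial functions. In each half-plane bounded by the line $\R e$, we shall replace the measure with density $\rho^{n+1}$ by the displacement midpoint, in the sense of McCann \cite{Mc}, of this measure and its mirror image. The next proposition records what we need about this operation.

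\begin{proposition}\label{prop:sym}
Let $\rho\in\mathcal R$ and $e\in\Sp$. There exist a function $\mathrm{S}_e\rho\in\mathcal R$, a finite measure space $T$ with a measure-preserving involution $*$, and measurable maps $\theta:T\to\Sp\cap e^\perp$, $m:T\to\R$ and $q:T\to(0,\infty)$ with the following properties. Writing $\theta^*,m^*,q^*$ for the compositions with $*$, we have $\theta^*=\theta$. With
\[
\bar m=\frac{m-m^*}2,\qquad\bar q=M_{n+1}(q,q^*),\qquad\bar\rho=\mathrm{S}_e\rho,
\]
every positively $1$-homogeneous Borel function $\Phi:\R^n\times(0,\infty)\to[0,\infty]$ satisfies
\begin{equation}\label{eq:param}
\int_{\Sp}\Phi(\rho\omega,1)\rho^n\de\omega=\int_T\Phi(\theta+me,q),\qquad
\int_{\Sp}\Phi(\bar\rho\omega,1)\bar\rho^{\,n}\de\omega=\int_T\Phi(\theta+\bar me,\bar q).
\end{equation}
Moreover,
\begin{equation}\label{eq:monotone}
\int\bar\rho^{\,n}\de\omega\geq\int\rho^n\de\omega,\qquad\int\bar\rho^{\,n+1}\de\omega\leq\int\rho^{n+1}\de\omega .
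\end{equation}
If equality holds in the second inequality, then $\rho$ is almost everywhere invariant under the reflection in $e^\perp$.
\end{proposition}

We begin with a one-dimensional observation.

\begin{lemma}\label{lem:quantile}
Let $m:(0,a)\to\R$ be non-decreasing. The image of Lebesgue measure under $m$ has a density $F$ if and only if $m'>0$ almost everywhere. In that case $m'(s)F(m(s))=1$ for almost every $s$.
\end{lemma}

\begin{proof}
Suppose that the density exists, and let $G$ be the distribution function. Then $G(m(s))=s$. For almost every $s$, the function $m$ is differentiable at $s$ and $G$ is differentiable at $m(s)$ with derivative $F(m(s))$. The chain rule gives the identity, and hence $m'>0$.

Conversely, $\int_{m^{-1}(O)}m'\leq|O|$ holds for open intervals $O$, and so for all open sets. If $m'>0$ almost everywhere, preimages of null sets are therefore null.
\end{proof}

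\begin{proof}[Proof of Proposition~\ref{prop:sym}]
A function $H\geq0$ which is homogeneous of degree $-n$ satisfies
\[
\int_{\Sp}H\de\omega=\int_{\Sp\cap e^\perp}\int_\R H(\theta+te)\de t\de\theta,
\]
where $\de\theta$ is counting measure if $n=2$. Extend $\rho$ homogeneously of degree $-1$ and put $F_\theta(t)=\rho(\theta+te)^{n+1}$. Taking $H(x)=\Phi(\rho(x)x,1)\rho(x)^n$ and using the homogeneity of $\Phi$, we get
\begin{equation}\label{eq:cyl}
\int_{\Sp}\Phi(\rho\omega,1)\rho^n\de\omega=\iint_{\{F_\theta(t)>0\}}\Phi\bigl(\theta+te,F_\theta(t)^{-1/(n+1)}\bigr)F_\theta(t)\de t\de\theta .
\end{equation}
The choice $\Phi(x,q)=\|x\|_2$ shows that $a(\theta)=\int F_\theta\de t$ is integrable.

Let $T=\{(\theta,s):0<s<a(\theta)\}$, with the measure $\de s\de\theta$ and the involution $(\theta,s)\mapsto(\theta,a(\theta)-s)$. Let $m(\theta,\cdot)$ be the quantile function of $F_\theta\de t$ and put $q=F_\theta(m)^{-1/(n+1)}$. Then \eqref{eq:cyl} is the first identity in \eqref{eq:param}, and Lemma~\ref{lem:quantile} gives $\partial_sm=q^{n+1}$ almost everywhere.

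The function $\bar m(\theta,\cdot)$ is non-decreasing, and almost everywhere
\[
\partial_s\bar m=\tfrac12\bigl(q^{n+1}+(q^*)^{n+1}\bigr)=\bar q^{\,n+1}>0 .
\]
By Lemma~\ref{lem:quantile}, the image of $\de s\de\theta$ under $(\theta,\bar m)$ has a density $\bar F_\theta(t)$, and $\bar q=\bar F_\theta(\bar m)^{-1/(n+1)}$ almost everywhere. Define $\bar\rho$ by $\bar\rho(\theta+te)^{n+1}=\bar F_\theta(t)$ and homogeneity. Then \eqref{eq:cyl} for $\bar\rho$ is the second identity in \eqref{eq:param}.

With $\Phi(x,q)=q$, the first inequality in \eqref{eq:monotone} follows from $\bar q\geq(q+q^*)/2$. With $\Phi(x,q)=\|x\|_2$, the second one follows because $t\mapsto\sqrt{1+t^2}$ is even and convex. In particular $\bar\rho\in\mathcal R$. By strict convexity, equality forces $m=-m^*$ almost everywhere, and then $F_\theta$ is even for almost every $\theta$.
\end{proof}

We shall also need a compactness property.

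\begin{lemma}\label{lem:compact}
Let $(\rho_j)$ be a sequence in $\mathcal R$ which is bounded in $L^{n+1}$. There exist $\rho\in\mathcal R$ and a finite measure $\gamma\geq\rho^{n+1}\de\omega$ such that, along a subsequence, $\rho_j^n\de\omega\to\rho^n\de\omega$ and $\rho_j^{n+1}\de\omega\to\gamma$ weakly.
\end{lemma}

\begin{proof}
Along a subsequence, $\rho_j^n$ has a weak limit in $L^{(n+1)/n}$, which we call $\rho^n$, and the measures $\rho_j^{n+1}\de\omega$ have a weak limit $\gamma$. For continuous $\chi\geq0$, the convex functional $p\mapsto\int\chi|p|^{(n+1)/n}\de\omega$ is weakly lower semicontinuous. Hence $\int\chi\rho^{n+1}\de\omega\leq\int\chi\de\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:santalo}}\label{sec:santalo}

The two bodies are treated differently. To $K$ we apply Proposition~\ref{prop:sym}. The body $L$ is replaced by its curvature image, following Petty \cite{Pe}, and to this convex body we apply Steiner symmetrization. For $\rho\in\mathcal R$ and a strictly convex body $A$, put
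\[
\mathcal I(\rho,A)=\int_{\Sp}\int_{\partial A}\bigl(\rho(\omega)\ip\omega\nu-\kappa^{1/(n+1)}\bigr)_+\de\Ha\,\rho(\omega)^n\de\omega .
\]
The pairing of the upper and lower graphs in the next proof is the one used for projection inequalities in \cite{LYZ1}. The use of Minkowski's determinant inequality comes from the symmetrization proof of the affine isoperimetric inequality, see \cite{Hug}. The two are joined by \eqref{eq:holder}.

\begin{lemma}\label{lem:step}
For every $e\in\Sp$ we have $\mathcal I(\mathrm{S}_e\rho,\mathrm{St}_eA)\leq\mathcal I(\rho,A)$.
\end{lemma}

\begin{proof}
By \eqref{eq:param} and Lemma~\ref{lem:facts}\,(a),
\[
\mathcal I(\rho,A)=\int_T\int_D\Bigl[\bigl(m-\ip\theta{\nabla f}-qs_f\bigr)_++\bigl(-m-\ip\theta{\nabla g}-qs_g\bigr)_+\Bigr]\de z .
\]
The same formula gives $\mathcal I(\mathrm{S}_e\rho,\mathrm{St}_eA)$ if we replace $m,q$ by $\bar m,\bar q$ and both $f,g$ by $w=(f+g)/2$. Since $\det^{1/(n-1)}$ is concave on positive semidefinite matrices of size $n-1$,
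\[
s_w\geq M_{\frac{n+1}{n-1}}(s_f,s_g)\geq M_{\frac{n+1}n}(s_f,s_g)
\]
almost everywhere. The exponents $n+1$ and $(n+1)/n$ are conjugate, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
2\bar qs_w\geq qs_f+q^*s_g\qquad\text{and}\qquad2\bar qs_w\geq qs_g+q^*s_f .
\end{equation}
Consequently,
\begin{align*}
2\bigl(\bar m-\ip\theta{\nabla w}-\bar qs_w\bigr)_+&\leq\bigl(m-\ip\theta{\nabla f}-qs_f\bigr)_++\bigl(-m^*-\ip\theta{\nabla g}-q^*s_g\bigr)_+,\\
2\bigl(-\bar m-\ip\theta{\nabla w}-\bar qs_w\bigr)_+&\leq\bigl(-m-\ip\theta{\nabla g}-qs_g\bigr)_++\bigl(m^*-\ip\theta{\nabla f}-q^*s_f\bigr)_+ .
\end{align*}
We add these inequalities and integrate. As $*$ preserves the measure and $\theta$, the right-hand side gives $2\mathcal I(\rho,A)$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $K$ is a star body and $A$ is strictly convex with $|A|=|\B|$, then
\[
\mathcal I(\rho_K,A)\geq n^2|K||\B|\,\E(r_K\zeta-1)_+ .
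\]
\end{lemma}

\begin{proof}
Choose $A_j\to\B$ as in Lemma~\ref{lem:facts}\,(e). Let $\rho_j$ be obtained from $\rho_K$ by applying the operations $\mathrm{S}_e$ in the same directions and in the same order. By \eqref{eq:monotone} and Lemma~\ref{lem:step}, the sequence $(\rho_j)$ is bounded in $L^{n+1}$, and
\[
\int\rho_j^n\de\omega\geq n|K|,\qquad\mathcal I(\rho_j,A_j)\leq\mathcal I(\rho_K,A).
\]
Pass to a subsequence and let $\rho$ be given by Lemma~\ref{lem:compact}. Then $\int\rho^n\de\omega\geq n|K|$.

Let $\chi:\Sp\times\Sp\to[0,1]$ be continuous. We have $(a-b)_+\geq\chi\cdot(a_+-b)$ for $b\geq0$, and $\kappa^{1/(n+1)}\leq(n+\kappa)/(n+1)$. Together with Lemma~\ref{lem:facts}\,(b), this gives
\[
\mathcal I(\rho_j,A_j)\geq\iint\chi(\omega,\xi)\ip\omega\xi_+\,\rho_j^{n+1}\de\omega\de S_{A_j}(\xi)-\iint\chi(\omega,\xi)\,\rho_j^n\de\omega\,\frac{n\de S_{A_j}(\xi)+\de\xi}{n+1}.
\]
Now $S_{A_j}\to\de\xi$ weakly, and products of weakly convergent finite measures on compact spaces converge weakly. Hence
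\[
\mathcal I(\rho_K,A)\geq\iint\chi(\omega,\xi)\bigl(\ip\omega\xi_+\rho(\omega)^{n+1}-\rho(\omega)^n\bigr)\de\omega\de\xi .
\]
Taking the supremum over $\chi$ yields
\[
\mathcal I(\rho_K,A)\geq n|\B|\int_{\Sp}G(\rho^n)\de\omega,\qquad G(v)=\E\bigl(v^{1+1/n}\zeta_+-v\bigr)_+ .
\]
The function $G$ is convex and non-negative with $G(0)=0$, so it is also non-decreasing. By Jensen's inequality the right-hand side is at least $n^2|\B|^2G(r_K^n)$, which is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:santalo}]
We first show that, for $c>0$,
\begin{equation}\label{eq:stoploss}
\E(\ip XY-c)_+\geq\E(r_Kr_L\zeta-c)_+ .
\end{equation}
That $L$ is centred means $\int\xi\rho_L(\xi)^{n+1}\de\xi=0$. Convolving $\rho_L^{n+1}$ with a smooth zonal approximate identity preserves this condition, and both sides of \eqref{eq:stoploss} are continuous under uniform convergence of $\rho_L$. We may thus assume that $\rho_L$ is smooth. Let $A$ be the body given by Lemma~\ref{lem:facts}\,(d) for $F=\rho_L^{n+1}$. Replacing $(K,L)$ by $((c\lambda)^{-1}K,\lambda L)$ for a suitable $\lambda>0$, we may also assume that $c=1$ and $|A|=|\B|$.

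On $\partial A$ we have $\kappa^{1/(n+1)}=1/\rho_L(\nu)$. Changing variables by the Gauss map gives
\[
\mathcal I(\rho_K,A)=n^2|K||L|\,\E(\ip XY-1)_+,\qquad\int_{\partial A}\kappa^{1/(n+1)}\de\Ha=n|L| .
\]
By Lemma~\ref{lem:facts}\,(c), the second identity implies $r_L\leq1$. Lemma~\ref{lem:ball} now yields
\[
\E(\ip XY-1)_+\geq r_L^{-n}\,\E(r_K\zeta-1)_+\geq\E(r_Kr_L\zeta-1)_+,
\]
which proves \eqref{eq:stoploss}.

Since $L$ is centred, $\E Y=0$, and so $\E\ip XY=0=\E\zeta$. For $c<0$ we write $(t-c)_+=t-c+(-t-|c|)_+$ and apply \eqref{eq:stoploss} to $-K$ and $L$. The case $c=0$ follows by continuity. Thus \eqref{eq:stoploss} holds for all $c\in\R$, and Lemma~\ref{lem:order}\,(a) gives the inequality.

Suppose that equality holds for a strictly convex $\phi$. Then $\ip XY$ and $r_Kr_L\zeta$ have the same distribution. By the arithmetic-geometric mean inequality and Lemma~\ref{lem:inertia},
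\[
\frac{r_K^2r_L^2}n=\E\ip XY^2=\operatorname{tr}(\Sigma_K\Sigma_L)\geq n(\det\Sigma_K\det\Sigma_L)^{1/n}\geq\frac{r_K^2r_L^2}n .
\]
Hence $K$ and $L$ are centred ellipsoids and $\Sigma_L$ is a multiple of $\Sigma_K^{-1}$. This means that $L$ is a dilate of $K^\circ$. The converse follows from linear invariance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orlicz}]
Let $L$ be the unit ball of the norm $y\mapsto\|\ip\cdot y\|_{L^\psi(\mu_K)}$. It is symmetric, hence centred, and the left-hand side in the corollary equals $1/r_L$. By Theorem~\ref{thm:santalo},
\[
\E\,\psi(r_Kr_L|\zeta|)\leq\E\,\psi(|\ip XY|)\leq1,
\]
so that $r_Kr_L\|\zeta\|_\psi\leq1$. Equality holds for balls, and by linear invariance for centred ellipsoids.
\end{proof}

\section{Proof of Theorem~\ref{thm:busemann}}\label{sec:busemann}

Fix $c\geq0$. For $\rho\in\mathcal R$ put
\[
\mathcal J(\rho)=\int_{(\Sp)^n}\Bigl(|\det(\omega_1,\ldots,\omega_n)|\prod_{i=1}^n\rho(\omega_i)^{n+1}-c\prod_{i=1}^n\rho(\omega_i)^n\Bigr)_+\de\omega_1\cdots\de\omega_n,
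\]
so that $\mathcal J(\rho_K)=(n|K|)^n\,\E(|\det(X_1,\ldots,X_n)|-c)_+$.

\begin{lemma}\label{lem:step2}
For every $e\in\Sp$ we have $\mathcal J(\mathrm{S}_e\rho)\leq\mathcal J(\rho)$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:param} in each variable gives
\[
\mathcal J(\rho)=\int_{T^n}\Bigl(|\Delta(m_1,\ldots,m_n)|-c\prod_{i=1}^nq_i\Bigr)_+,
\]
where $\Delta(m_1,\ldots,m_n)=\det(\theta_1+m_1e,\ldots,\theta_n+m_ne)$. The same formula holds for $\mathrm{S}_e\rho$ with $\bar m_i,\bar q_i$. Since all $\theta_i$ lie in $e^\perp$, the function $\Delta$ is linear on $\R^n$. Therefore
\[
2|\Delta(\bar m_1,\ldots,\bar m_n)|\leq|\Delta(m_1,\ldots,m_n)|+|\Delta(m_1^*,\ldots,m_n^*)| .
\]
H\"older's inequality with $n$ factors gives
\[
\frac12\Bigl(\prod_{i=1}^nq_i+\prod_{i=1}^nq_i^*\Bigr)\leq\prod_{i=1}^nM_n(q_i,q_i^*)\leq\prod_{i=1}^n\bar q_i .
\]
So the integrand for $\mathrm{S}_e\rho$ is at most the average of the integrand for $\rho$ and its composition with $*$ in all variables. Integration completes the proof.
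\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:busemann}]
Let $\mathcal A$ be the set of all $\rho\in\mathcal R$ with $\int\rho^n\de\omega\geq n|K|$ and $\mathcal J(\rho)\leq\mathcal J(\rho_K)$. Take a sequence $(\rho_j)$ in $\mathcal A$ along which $\int\rho_j^{n+1}\de\omega$ tends to its infimum over $\mathcal A$, and let $\rho$ be given by Lemma~\ref{lem:compact}. Then $\int\rho^n\de\omega\geq n|K|$, and $\int\rho^{n+1}\de\omega$ does not exceed the infimum. For continuous $\chi:(\Sp)^n\to[0,1]$, the integral
\[
\int\chi\cdot\Bigl(|\det(\omega_1,\ldots,\omega_n)|\prod_i\rho(\omega_i)^{n+1}-c\prod_i\rho(\omega_i)^n\Bigr)\de\omega_1\cdots\de\omega_n
\]
is at most the limit of the same integrals for $\rho_j$, and hence at most $\mathcal J(\rho_K)$. The supremum over $\chi$ shows that $\rho\in\mathcal A$. Thus $\rho$ is a minimizer.

By \eqref{eq:monotone} and Lemma~\ref{lem:step2}, $\mathrm{S}_e\rho\in\mathcal A$ for every $e$. Minimality and the last statement of Proposition~\ref{prop:sym} show that $\rho$ is invariant, as an element of $L^{n+1}$, under every reflection. It is therefore almost everywhere equal to a constant $r$, and $r\geq r_K$. As $\mathcal J$ is non-decreasing on constants, $\mathcal J(\rho_K)\geq\mathcal J(r)\geq\mathcal J(r_K)$. Dividing by $(n|K|)^n$, we obtain the theorem for $\phi(t)=(t-c)_+$. The general case follows from Lemma~\ref{lem:order}\,(b).

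If equality holds for a strictly convex $\phi$, the two absolute determinants have the same distribution. Their second moments are $n!\det\Sigma_K$ and $n!(r_K^2/n)^n$, so $K$ is a centred ellipsoid by Lemma~\ref{lem:inertia}. The converse follows from linear invariance.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

Throughout this section $n\geq3$, and $K$ is a centred convex body with $|K|=1$. Let $Y_1,\ldots,Y_M$ be independent and uniform in $K$, and let $U_M$ be their convex hull. The coupling of \cite{HPT,PTT} projects all of these points radially to $\partial K$. We project only those in a thin outer shell, and show that discarding the others costs little volume. We start with a lower bound for $U_M$.

\begin{lemma}\label{lem:uniform}
If $\epsilon\in(0,1)$ and $M\geq54n^4\epsilon^{-(n+1)/2}$, then $\E|U_M|\geq(1-\epsilon)^{n/2}$.
\end{lemma}

\begin{proof}
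By Groemer's theorem \cite{Gr}, the expected covered fraction of the volume is smallest for a ball, so it suffices to estimate this fraction for $\B$. Let $x\in\B$ and $y=1-\|x\|_2^2$. The smallest cap containing $x$ contains a cone with base radius $\sqrt y$ and height at least $y/2$. Since $|\B|\leq2|\mathbb B_2^{n-1}|$, the depth of $x$ is at least $y^{(n+1)/2}/(4n)$.

Put $\epsilon'=(1-1/n)\epsilon$. As $(1-1/n)^{(n+1)/2}\geq4/9$, we have $M\epsilon'^{\,(n+1)/2}\geq24n^4$. For $y\geq\epsilon'$, Lemma~\ref{lem:depth} therefore shows that $x$ is missed with probability at most $2e^{-n^2y/\epsilon'}$. Under the uniform distribution on $\B$, the variable $y$ has density $\frac n2(1-y)^{n/2-1}$. The expected covered fraction is thus at least
\[
(1-\epsilon')^{n/2}-n(1-\epsilon')^{n/2-1}\int_0^\infty e^{-n^2y/\epsilon'}\de y\geq(1-\epsilon')^{n/2-1}\Bigl(1-\epsilon'-\frac\epsilon n\Bigr)\geq(1-\epsilon)^{n/2}.\qedhere
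\]
\end{proof}

For $\eta\in(0,1)$ let $W=K\setminus(1-\eta)K$, and let $Q$ be the convex hull of those $Y_i$ which lie in $W$.

\begin{lemma}\label{lem:shell}
For $M\geq2n$ and $\eta\in(0,1)$,
\[
\E\bigl[\,|U_M\setminus Q|\,\mathbf 1_{\{0\in Q\}}\bigr]\leq n^{9n}M^{-2}\eta^{-n}.
\]
\end{lemma}

\begin{proof}
For $u\in\R^n$ with $a=h_K(u)>1$ put
\[
t=1-\frac1a,\qquad H_u=\{x:\ip xu=1\},\qquad H_u^+=\{x:\ip xu>1\}.
\]
Let $V$ and $V_W$ be the volumes of $K\cap H_u^+$ and $W\cap H_u^+$. Let $b$ and $b_W$ be the $\Ha$-measures of $K\cap H_u$ and $W\cap H_u$, divided by $\|u\|_2$.

Almost surely, any $n$ of the points are linearly independent. If $0\in Q$, the origin is then an interior point of $Q$, and each facet of $Q$ lies in some $H_u$. A point of $U_M\setminus Q$ lies in $H_u^+$ for one of these $u$. Then some $Y_j$ lies in $H_u^+$, and it must belong to $(1-\eta)K$. This forces $(1-\eta)a>1$, that is, $t>\eta$. Hence $|U_M\setminus Q|$ is at most the sum of $V$ over all facets with $t>\eta$. By the affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SWe}, written in the coordinate $u$, the expectation in the lemma is at most
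\begin{equation}\label{eq:BP}
\binom Mn\int_{\{t>\eta\}}V(1-V_W)^{M-n}\int_{(W\cap H_u)^n}|\det(x_1,\ldots,x_n)|\prod_{i=1}^n\frac{\de\Ha(x_i)}{\|u\|_2}\de u .
\end{equation}

Fix $u$ with $t>\eta$, and choose $z\in K$ with $\ip zu=a$. We need three estimates. First, the cone over $K\cap H_u$ with apex $z$ has volume $b(a-1)/n=bat/n\leq V$. The cone with apex $0$ has volume $b/n$. Therefore
\[
b\leq\frac{nV}{at},\qquad|\det(x_1,\ldots,x_n)|\leq n!\,\frac bn\leq\frac{n!\,V}{at}.
\]
Second, the homothety with centre $(1-t)z\in H_u$ and ratio $1-\eta/t$ maps $K\cap H_u$ into $(1-\eta)K\cap H_u$. Hence
\[
b_W\leq\bigl(1-(1-\eta/t)^{n-1}\bigr)b\leq\frac{n^2\eta V}{at^2}.
\]
Third, $V=\int_{1-t}^1nr^{n-1}\mu_K(\{x:\ip xu>1/r\})\de r$, and $V_W$ is the same integral over $[1-\eta,1]$. The integrand is non-decreasing, so $V_W\geq\eta V/t$.

Put $w=M\eta V/t$. Then $(1-V_W)^{M-n}\leq e^{-w/2}$ and $Mb_W\leq n^2w/(at)$. So \eqref{eq:BP} is at most
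\[
\int_{\{t>\eta\}}\frac{V^2}{at}\Bigl(\frac{n^2w}{at}\Bigr)^ne^{-w/2}\de u=\frac{n^{2n}}{M^2\eta^2}\int_{\{t>\eta\}}w^{n+2}e^{-w/2}\,\frac{t^{1-n}}{a^{n+1}}\de u .
\]
We have $w^{n+2}e^{-w/2}\leq(n+2)^{n+2}$. Since $|\{h_K\leq a\}|=a^n|K^\circ|$ and $\de t=a^{-2}\de a$,
\[
\int_{\{t>\eta\}}\frac{t^{1-n}}{a^{n+1}}\de u=n|K^\circ|\int_\eta^1t^{1-n}\de t\leq n|K^\circ|\,\eta^{2-n},
\]
where we used $n\geq3$. The Blaschke--Santal\'o inequality gives $|K^\circ|\leq|\B|^2\leq4^n$. Finally, $n^{2n+1}(n+2)^{n+2}4^n\leq n^{3n}n^{4n}n^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We start with (a). Let $N>n^{21}$ and put
\[
\Lambda=\frac N{n^{21}},\qquad\epsilon=\Lambda^{-2/(n-1)},\qquad M=\Bigl\lceil\frac{n^9\Lambda}\epsilon\Bigr\rceil,\qquad\eta=n^9\epsilon .
\]
Then $\epsilon\in(0,1)$, $\Lambda\geq1/\epsilon$ and $\Lambda/\epsilon=\epsilon^{-(n+1)/2}$. We have to show that $\E|P_N|\geq(1-\epsilon)^{n/2}$. Since $n^9\geq\frac94\cdot54n^4$, Lemma~\ref{lem:uniform} applies with $(1-1/n)\epsilon$ in place of $\epsilon$ and gives
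\begin{equation}\label{eq:margin}
\E|U_M|\geq\Bigl(1-\epsilon+\frac\epsilon n\Bigr)^{n/2}\geq\Bigl(1+\frac\epsilon2\Bigr)(1-\epsilon)^{n/2}.
\end{equation}

Assume first that $\eta\geq1$. Then $M\leq2n^{18}\Lambda\leq N/2$. Take $X_i=Y_i/\|Y_i\|_K$ for $i\leq M$, and choose $X_{M+1},\ldots,X_N$ independently. If the hull of the latter points contains the origin, then $P_N\supset U_M$. This event is independent of $U_M$, and by \eqref{eq:origin} its probability is at least $1-66n/N\geq1-\epsilon/4$. As $(1-\epsilon/4)(1+\epsilon/2)\geq1$, the claim follows from \eqref{eq:margin}.

Assume now that $\eta<1$. The number $J$ of points $Y_i$ in $W$ is binomial with parameters $M$ and $p=1-(1-\eta)^n\in[\eta,n\eta]$, and
\[
n^{18}\Lambda\leq Mp\leq2n^{19}\Lambda\leq N/2 .
\]
Given the values $\|Y_i\|_K$, the radial projections of these $J$ points are independent with distribution $\mu_K$. We use them as the first terms of an independent sequence $X_1,X_2,\ldots$ with this distribution. The origin lies in $Q$ if and only if it lies in $\conv\{X_1,\ldots,X_J\}$, and in that case this hull contains $Q$. So $P_N\supset Q$ on the event $\mathcal G=\{|J-Mp|\leq Mp/2,\ 0\in Q\}$. By Chebyshev's inequality and \eqref{eq:origin},
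\[
\P(\mathcal G^c)\leq\frac{4+66n}{Mp}\leq70n^{-17}\epsilon .
\]
The bound in Lemma~\ref{lem:shell} is at most $n^{9n}\cdot n^{-18}\epsilon^{n+1}\cdot(n^9\epsilon)^{-n}=n^{-18}\epsilon$. Hence
\[
\E|P_N|\geq\E|U_M|-n^{-18}\epsilon-70n^{-17}\epsilon\geq\E|U_M|-\frac\epsilon4 .
\]
Since $\epsilon<n^{-9}$, we have $(1-\epsilon)^{n/2}\geq1/2$, and \eqref{eq:margin} completes the proof of (a).

For (b) we may assume that $N>n$. Choose $\tau\in(0,1)$ with $\P(\zeta\geq\tau)=1/N$. If $v_i$ are the vertices of $P$, then $h_P(\theta)\leq\tau+\sum_i(\ip{v_i}\theta-\tau)_+$. Urysohn's inequality gives
\[
\Bigl(\frac{|P|}{|\B|}\Bigr)^{1/n}\leq\int_{\Sp}h_P\de\sigma\leq\tau+N\,\E(\zeta-\tau)_+=\E[\zeta\mid\zeta\geq\tau]=:r .
\]
For $n\geq3$ the density of $\zeta$ is log-concave. Gr\"unbaum's inequality, applied to the conditional distribution, shows that $\P(\zeta\geq r)\geq1/(eN)$. On the other hand, the cap of $\B$ at height $r$ lies in a ball of radius $\sqrt{1-r^2}$. By the monotonicity of surface area on convex bodies, $\P(\zeta\geq r)\leq(1-r^2)^{(n-1)/2}$. Thus $r^2\leq1-(eN)^{-2/(n-1)}$, which proves (b).
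\end{proof}

\end{document}
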